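# Robust Matrix Completion up to the Exact Outlier and Sampling Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Kundu, Liu and Yin proved that Learned Robust Matrix Completion (LRMC) converges linearly when the matrix is fully observed, the thresholds are computed from the ground truth, and the outlier fraction obeys $\alpha\le 1/(10^4\mu r^{3/2}\kappa)$. We prove linear convergence for a variant with data-driven thresholds and a polynomial-time initialization, whenever $\alpha\mu r\le \frac14-\delta$ and the sampling rate obeys
$$p\ge \frac{\mu r}{n}\max\Big\{\frac{(1+\delta)\log n}{h(2\alpha\mu r)},\ C_\delta\log^2(2\mu r)\Big\},\qquad h(x)=1-x+x\log x .$$
The condition number is arbitrary, and the outliers may be chosen after the sample. When $\log(\mu r)=o(\sqrt{\log n})$, no algorithm can improve the leading constant in either condition.

## I. Introduction

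Low-rank data are often both incomplete and corrupted. Robust matrix completion (RMC) asks for a rank-$r$ matrix $X_\star\in\mathbb R^{n\times n}$ given
$$\Pi_\Omega Y=\Pi_\Omega(X_\star+S_\star),$$
where $\Pi_\Omega$ keeps the entries in a random set $\Omega$ of density $p$, and $S_\star$ holds sparse outliers of arbitrary size.

LRMC [1] alternates soft-thresholding with the scaled gradient steps of [2]. For a $\mu$-incoherent matrix with condition number $\kappa$, [1, Theorem 1] gives the rate $1-0.6\eta$ for step sizes $\eta\in[\frac14,\frac89]$. That theorem requires $p=1$, an outlier fraction $\alpha\le1/(10^4\mu r^{3/2}\kappa)$ in each row and column, and thresholds that depend on $X_\star$. We remove the dependence on $X_\star$ and take the other two requirements to their limits.

### A. Related work and main contributions

For $p=1$, deterministic recovery goes back to [3], and the order $\alpha\asymp1/(\mu r)$ was reached in [4], [5], [6]. The explicit condition in [5, Theorem 3] needs $\alpha\mu r\le1/16$ and a joint incoherence bound.

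For $p<1$, Cherapanamjeri, Gupta and Jain [7] allow $\alpha\le c/(\mu r)$ with about $\mu^2r^2n\log^2n\log^2(1/\varepsilon)$ samples for accuracy $\varepsilon$. They use fresh samples in each iteration and outliers independent of $\Omega$. Wang and Wei [8] avoid resampling when $p\gtrsim\kappa^4\mu^3r^3\log n/n$ and $\alpha\lesssim(\kappa\mu r)^{-2}$.

Without outliers, order $\mu rn\log n$ samples are necessary [9] and were recently shown to suffice [10], [11]. A sharp sampling threshold is known in a robust rank-one model [12], and the fraction $1/4$ appears in planar rotation synchronization [13]. None of these works determines the exact trade-off between sampling rate and outlier fraction for incoherent matrices.

Our contributions are as follows.

1. We prove recovery under the conditions in the abstract, without resampling and for every $\kappa$ (Theorem 1).
2. We prove matching lower bounds (Theorem 2). Together these give the exact phase transition when $\log(\mu r)=o(\sqrt{\log n})$.
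3. We give a data-driven soft-thresholding rule with an optimal error constant (Lemma 6). With it, scaled gradient steps converge locally throughout the region of Theorem 1.

The price is the initialization, which solves semidefinite programs (SDPs) of large polynomial size. In the setting $p=1$ of [1], one SDP on a submatrix of order $O(\mu r\log n)$ is enough (Proposition 3).

### B. Notation

As in the proofs of [1], matrices are square, with $n\ge2$. Let $X_\star=U_\star\Sigma_\star V_\star^\top$ be the compact SVD. Put $P_\star=U_\star U_\star^\top$, $Q_\star=V_\star V_\star^\top$ and $\sigma_r=\sigma_r(X_\star)$. A *line* is a row or a column. We use
$$\nu=\frac{\mu r}{n},\qquad \rho=\alpha\mu r,\qquad \lambda=\frac p\nu,\qquad d=\lfloor\alpha pn\rfloor=\lfloor\rho\lambda\rfloor .$$
Let $\langle A,B\rangle_\Omega=p^{-1}\sum_{(i,j)\in\Omega}A_{ij}B_{ij}$. The associated seminorm $\|\cdot\|_\Omega$ is also applied to single lines. The sampling error is
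$$q(A,B)=\langle A,B\rangle-\langle A,B\rangle_\Omega,\qquad q(A)=q(A,A).$$
Entrywise soft-thresholding at level $\zeta$ is denoted by $\mathcal S_\zeta$. Logarithms are natural, and $h(0)=1$.

## II. Proposed Approach

**Algorithm 1.** The inputs are $\Pi_\Omega Y$, $p$, $r$, the bounds $\mu$, $\alpha$ and $B\ge\|X_\star\|_F$, a number of rounds $T$, and a step size $\eta$.

1. Set $M_0=0$ and compute $M_1,\dots,M_T$ by (5).
2. Factor a best rank-$r$ approximation of $M_T$ as $X_0=L_0R_0^\top$.
3. For $k=0,1,\dots$, apply (2) and (3), and set $X_{k+1}=L_{k+1}R_{k+1}^\top$.

### A. Iterative updates

**Updating the sparse component.** For $z\in\mathbb R^n$, let $K$ index its $d$ largest entries in magnitude. For $\zeta>0$ define
$$\Theta(\zeta)=\max_{J\subseteq K^c,\ |J|\le d}\Big[\sum_{i\in J}\min\Big(\frac{|z_i|}{\zeta},1\Big)+\sum_{i\in K^c\setminus J}\Big(\frac{|z_i|}\zeta-1\Big)_+\Big].\tag{1}$$
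If $z_{K^c}\ne0$, then $\Theta$ is continuous and nonincreasing, with limits $\infty$ and $0$. We then set $\mathcal T_d(z)=\mathcal S_\zeta(z)$, where $\zeta$ is the largest solution of $\Theta(\zeta)=d$. If $z_{K^c}=0$, we set $\mathcal T_d(z)=z$. For $d=0$ we set $\mathcal T_0=0$.

Apply $\mathcal T_d$ to each row of $\Pi_\Omega(Y-X_k)$ to get $S^{\rm row}$, and to each column to get $S^{\rm col}$. Put
$$Z^{\rm row}=p^{-1}\big(\Pi_\Omega(Y-X_k)-S^{\rm row}\big),\qquad Z^{\rm col}=p^{-1}\big(\Pi_\Omega(Y-X_k)-S^{\rm col}\big).\tag{2}$$

**Updating the low-rank component.** Let $P_k,Q_k$ be the orthogonal projectors onto the ranges of $L_k,R_k$. Set
$$\begin{aligned}L_{k+1}&=L_k+\eta\,(I-\tfrac12P_k)\,Z^{\rm row}R_k(R_k^\top R_k)^{-1},\\ R_{k+1}&=R_k+\eta\,(I-\tfrac12Q_k)\,(Z^{\rm col})^\top L_k(L_k^\top L_k)^{-1}.\end{aligned}\tag{3}$$
These are the steps of [1], [2], with a correction that prevents the two factors from updating the same component twice. To first order, the correction gives the tangent projection used in [14].

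### B. Initialization

Take as indeterminates a matrix $X$, symmetric matrices $P,Q$, and scalars $w_{ij}$ for $(i,j)\in\Omega$. Consider the system
$$\begin{gathered}P^2=P,\quad Q^2=Q,\quad PX=X=XQ,\quad P_{ii}\le\nu,\quad Q_{jj}\le\nu,\quad\|X\|_F^2\le B^2,\\ w_{ij}^2=w_{ij},\quad(1-w_{ij})(X_{ij}-Y_{ij})=0,\quad\textstyle\sum_iw_{ij}\le d,\quad\sum_jw_{ij}\le d.\end{gathered}\tag{4}$$
A *pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most six with $\widetilde{\mathbb E}1=1$. Whenever the degree permits, it satisfies $\widetilde{\mathbb E}f^2\ge0$, $\widetilde{\mathbb E}[f^2g]\ge0$ for each inequality $g\ge0$ in (4), and $\widetilde{\mathbb E}[fg]=0$ for each equation $g=0$.

These conditions define a compact SDP feasible set of size $n^{O(1)}$. It contains evaluation at the ground truth. We compute
$$\widetilde{\mathbb E}_{t+1}\in\arg\min_{\widetilde{\mathbb E}}\ \widetilde{\mathbb E}\,q(X-M_t),\qquad M_{t+1}=\widetilde{\mathbb E}_{t+1}X.\tag{5}$$
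Lifted relaxations with projector and mask variables appear in [15]. Turning an identifiability proof into an SDP is the sum-of-squares method of [16].

### C. Computational complexity

The gain from putting $i$ in $J$ in (1) is unimodal in $|z_i|$. So $J$ can be taken to be $d$ consecutive entries of the sorted list of $|z_i|$, $i\in K^c$, padded with zeros. Prefix sums and a binary search give the largest root for each such window, and $\zeta$ is the largest of these roots. One iteration therefore costs $O(|\Omega|(r+\log n)+nr^2)$ flops.

The initialization solves $O(\log(n\kappa))$ SDPs. We analyze exact solutions and discuss finite precision in Section IV-D.

## III. Theoretical Results

**Assumption 1 (Bernoulli sampling).** Each entry belongs to $\Omega$ independently with probability $p$, and $\Omega$ is independent of $X_\star$.

**Assumption 2 (Incoherence).** Every row of $U_\star$ and $V_\star$ has squared norm at most $\mu r/n$, where $1\le\mu\le n/r$.

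**Assumption 3 (Sparsity).** $S_\star$ is supported in $\Omega$ and has at most $\alpha pn$ nonzero entries in each line. It may depend on $\Omega$ and $X_\star$.

At $p=1$, this is the model of [1].

**Theorem 1 (Guaranteed recovery).** *For each $\delta\in(0,\frac18]$ there are $C,c>0$ with the following property. Suppose that Assumptions 1–3 hold, that $\alpha\mu r\le\frac14-\delta$, and that either $p=1$ or*
$$p\ge\frac{\mu r}{n}\max\Big\{\frac{(1+\delta)\log n}{h(2\alpha\mu r)},\ C\log^2(2\mu r)\Big\}.\tag{6}$$
*Run Algorithm 1 with $T\ge C\log(n\kappa)$ and $\eta\in(0,c]$. Put $\tau=1-c\eta$ and $S_k=\mathcal S_{\zeta_k}(\Pi_\Omega(Y-X_k))$, where $\zeta_k=0.04\,\tau^k\sigma_r(X_0)$. Then with probability at least $1-Cn^{-c}$ (always, if $p=1$), for all admissible $S_\star$ and all $k\ge0$,*
$$\|L_kR_k^\top-X_\star\|_F\le0.03\sqrt{\mu r/n}\ \tau^k\sigma_r,\qquad\operatorname{supp}(S_k)\subseteq\operatorname{supp}(S_\star).\tag{7}$$
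*If $p=1$, or if $p\ge C\mu r\log n/n$ in addition to (6), the same holds for every $\eta\in(0,1]$ with*
$$\tau=1-0.9\,(1-2\sqrt{\alpha\mu r})\,\eta.\tag{8}$$

Under the hypotheses of [1, Theorem 1], (8) gives $\tau<0.12$ at $\eta=1$. The best rate there is $7/15$. The coefficient $1/h(2\alpha\mu r)$ in (6) grows from $1$ without outliers to $2/(1-\log2)<6.52$ at the outlier threshold.

**Theorem 2 (Optimality).** *Fix $\delta\in(0,\frac18]$, and let $n\to\infty$ with $n/(\mu r)$ a multiple of four. Suppose one of the following holds:*

1. *$p=1$ and $\alpha\mu r\ge\frac14$;*
2. *$\mu r=n^{o(1)}$, $\alpha\mu r\le\frac13$, and $p\le\frac{(1-\delta)\mu r\log n}{n\,h(2\alpha\mu r)}$;*
3. *$\mu r=n^{o(1)}$ and $\alpha\mu r\ge\frac14+\delta$, with $p$ arbitrary.*

*Then there is a random instance satisfying Assumptions 1–3, with $\kappa=1$, on which every estimator has Frobenius error at least $\sqrt{\mu r/n}\,\sigma_r$ with probability at least $\frac12-o(1)$.*

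If $\log(\mu r)=o(\sqrt{\log n})$, the first term in (6) dominates and the two theorems match. For larger $\mu r$, (6) is within a factor $O_\delta(\log n)$ of the necessary order $\mu r\log n/n$, and we do not claim it is sharp.

**Proposition 3 (Fast initialization).** *Let $p=1$ and $\alpha\mu r\le\frac14-\delta$. With probability $1-O(n^{-2})$, a starting point for which (7) and (8) hold can be computed from one SDP on a random submatrix of order $O_\delta(\mu r\log n)$, plus $O_\delta(\mu rn(r+\log n)\log n\log(n\kappa))$ flops.*

**Technical innovation.** Three new ingredients are used.

- Lemma 6 loses no constant and needs no knowledge of the current error. Optimal thresholding under a different criterion is studied in [17].
- The recentering in (5) means that the sampling estimate is needed only for the means $M_t$. The SDP does not have to certify it.
- Lemma 7 confines the $\log n$ cost of sampling to single lines, where the matrix Chernoff exponent is exact. Its proof adapts level-set arguments for restricted isometries [18], inner-product sketches [19], PAC-Bayesian margin bounds [20], and peeling in sparse random graphs [21].

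## IV. Proofs

Fix $\delta_1\in(0,\frac14]$, depending only on $\delta$, such that
$$(1+\delta)h(x+\delta_1)\ge(1+\delta/2)h(x)\quad\text{for all }x\in[0,\tfrac12].$$
This is possible because $h$ is continuous and positive on $[0,\frac34]$. Put $\beta=2\rho+\delta_1$.

Let $u_i,v_j\in\mathbb R^r$ be the rows of $U_\star,V_\star$. The Gram matrix of row $i$ is $\Gamma_i=p^{-1}\sum_{j:(i,j)\in\Omega}v_jv_j^\top$. That of a column is defined likewise from the $u_i$. Given a small $\gamma>0$, call a line *irregular* if its Gram matrix has $\|\Gamma-I\|_2>\gamma$. Define the seminorm $\iota$ by
$$\iota(D)^2=\sum_{i\text{ irregular}}\|D_{i,:}V_\star\|_2^2+\sum_{j\text{ irregular}}\|U_\star^\top D_{:,j}\|_2^2\le2\|D\|_F^2 .$$

Let $\|M\|_{\rm row}$ be the least value of $(\sum_i\|a_i\|_2^2)^{1/2}$ over factorizations $M_{ij}=\langle a_i,b_j\rangle$, in any dimension, with all $\|b_j\|_2^2\le\nu$. Concatenating rescaled factorizations shows that this is a norm. Put $\|M\|_{\rm col}=\|M^\top\|_{\rm row}$ and
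$$\|D\|_\diamond=\max\big\{\|D\|_F,\ \|(I-P_\star)D\|_{\rm row},\ \|D(I-Q_\star)\|_{\rm col}\big\}.$$
Call $D$ *tangent* if $(I-P_\star)D(I-Q_\star)=0$. In that case $\|D\|_\diamond=\|D\|_F$.

We call $\Omega$ *$\gamma$-good* if the following hold.

- **(G1)** Every line has $\beta I\preceq\Gamma\preceq4I$.
- **(G2)** At most $\gamma/\nu$ lines are irregular. Every line crosses at most $\gamma\lambda$ irregular lines at observed entries.
- **(G3)** For all $D,M$, we have $|q(D,M)|\le4\gamma\|D\|_\diamond\|M\|_\diamond+3\,\iota(D)\iota(M)$.

For $p=1$ these hold trivially, since every $\Gamma$ equals $I$ and $q=0$.

### A. Proof of Theorem 1

The next two theorems are deterministic. Both assume that $\rho\le\frac14-\delta$ and that $\Omega$ is $\gamma$-good, with $\gamma$ sufficiently small in terms of $\delta$.

**Theorem 4 (Local linear convergence).** *There are $\varepsilon_0,c>0$, depending only on $\delta$, such that $\|X_0-X_\star\|_F\le\varepsilon_0\sqrt\nu\,\sigma_r$ implies the first bound in (7), for $\eta\le c$ and $\tau=1-c\eta$. If no line is irregular, the bound holds for all $\eta\in(0,1]$ with $\tau$ as in (8).*

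**Theorem 5 (Guaranteed initialization).** *For all $t$, $\|M_t-X_\star\|_F\le2^{-t}\|X_\star\|_F$.*

Theorem 4 rests on the following property of the thresholding rule.

**Lemma 6.** *If $s$ has at most $d$ nonzero entries, then for every $z$,*
$$\|\mathcal T_d(z)-s\|_1\le\sqrt{2d}\,\|z-s\|_2,\qquad\|z-\mathcal T_d(z)\|_2\le\sqrt3\,\|z-s\|_2 .$$

No map improves the constant $\sqrt{2d}$: take $z$ to be the midpoint of the indicators of two disjoint $d$-sets.

*Proof.* The case $d=0$ is trivial. If $z_{K^c}=0$, then $z-s$ has at most $2d$ nonzero entries, and Cauchy–Schwarz applies.

Otherwise rescale so that $\zeta=1$. Put $x_i=\min(|z_i|,1)$ and $y_i=(|z_i|-1)_+$. Choose $I\supseteq\operatorname{supp}(s)$ with $|I|=d$. Then
$$\|\mathcal T_d(z)-s\|_1\le\sqrt d\,\|(z-s)_I\|_2+\sum_Ix_i+\sum_{I^c}y_i .$$
By Cauchy–Schwarz, it suffices to bound the last two sums together by $\sqrt d\,\|z_{I^c}\|_2$. That bound follows by optimizing over $t>0$ in
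$$\sum_Ix_i+\sum_{I^c}f_i\le\frac{dt}2,\qquad f_i:=y_i-\frac{z_i^2}{2t}.\tag{9}$$
To prove (9), put $a=2/t-1$. Since $z_i^2\ge4y_i$, we have $f_i\le-ay_i$. Also $f_i\le t/2-1$ whenever $|z_i|\ge1$.

*Case $t\le2$.* Here $a\ge0$, and $f_i\le-ax_i+ta^2/2$ for every $i$. For $|z_i|\le1$ this is AM–GM, and for $|z_i|\ge1$ the right side equals $t/2-1$.

There is a bijection $K^c\to I^c$ that does not decrease $|z_i|$. Let $J'$ be the image of a maximizing set in (1). Then $\sum_{J'}x_i+\sum_{I^c\setminus J'}y_i\ge d$, so
$$\sum_{I^c}f_i\le-ad+dta^2/2=d(t/2-1).$$
Adding $\sum_Ix_i\le d$ gives (9).

*Case $t\ge2$.* Put $g=|I\cap K|$ and $m=\sum_{I\setminus K}x_i\le d-g$. Taking $J=I\setminus K$ in (1) gives $\sum_{K^c\setminus I}y_i\le d-m$. On the $d-g$ indices of $K\setminus I$ we have $f_i\le t/2-1$. So the left side of (9) is at most
$$g+m+(d-g)\Big(\frac t2-1\Big)+\Big(1-\frac2t\Big)(d-m)\le\frac{dt}2+g\Big(2-\frac2t-\frac t2\Big)\le\frac{dt}2 .$$

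For the second claim, put $b=\|z_{K^c}\|_2\le\|z-s\|_2$. From $d=\Theta(1)\le\sqrt d\,b+b^2/4$ we get $b^2\ge d/2$. Hence $\sum_ix_i^2\le d+b^2\le3b^2$. ∎

**Lemma 7.** *Fix $\gamma\in(0,1)$. If $\rho\le\frac14-\delta$ and (6) holds with $C=C(\delta,\gamma)$ large enough, then $\Omega$ is $\gamma$-good with probability at least $1-Cn^{-c}$, where $c=c(\delta,\gamma)>0$. If also $\lambda\ge C\log n$, then on this event no line is irregular.*

*Proof of Theorem 1.* Choose $\gamma$ for Theorems 4 and 5, and apply Lemma 7 if $p<1$. Since $X_0$ is a best rank-$r$ approximation,
$$\|X_0-X_\star\|_F\le2\|M_T-X_\star\|_F\le2^{1-T}\sqrt r\,\kappa\sigma_r\le\varepsilon_0\sqrt\nu\,\sigma_r .$$
Theorem 4 now gives the error bound. In particular $\sigma_r(X_0)\ge0.97\sigma_r$, so $\zeta_k\ge\|X_k-X_\star\|_\infty$. Thus $S_k$ vanishes outside $\operatorname{supp}(S_\star)$. ∎

### B. Auxiliary lemmas

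We first treat matrices without large entries. No factor $\log n$ is needed for them.

**Lemma 8.** *Let $\gamma>0$ and $\lambda\ge C_\gamma\log^2(2\mu r)$. With probability $1-O_\gamma(n^{-2})$, we have $|q(D)|\le\gamma$ for every $D=U_\star F^\top+GV_\star^\top+N$ such that*
$$\|F\|_F,\|G\|_F\le1,\quad\|N\|_{\rm row},\|N\|_{\rm col}\le2,\quad\|D\|_F\le3,\quad\|D\|_\infty\le17(np)^2/n .$$

*Proof.* Fix a small $\epsilon\le0.1$. The entries of $D$ are at most $t_{\max}=\min\{4\sqrt\nu,\,17(np)^2/n\}$ in magnitude. Consider the levels $t_k=(\epsilon/n)(1+\epsilon)^k\le t_{\max}$, $k\ge0$. Put $\ell=\lceil C_0\log(np)\rceil$ for a large absolute constant $C_0$. There are $O_\epsilon(\ell)$ levels. Since $np=\lambda\mu r$, a large $C_\gamma$ makes $1/(np)$ and $\ell^2/\lambda$ as small as we wish.

**Encoding at one level.** Fix a level $t$ and put $s=\epsilon t/6$. We construct a random code that determines a matrix $\widehat D$ with
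$$\Pr\big[|\widehat D_{ij}-D_{ij}|>3s\big]\le(np)^{-5}\quad\text{for each }(i,j).\tag{10}$$
The law of the code will have relative entropy at most $K_t=C_\epsilon\nu\ell/t^2$ with respect to a prior that depends on neither $D$ nor $\Omega$.

Add independent Gaussian noise of variance $s^2/(\nu\ell)$ to the entries of $F$ and $G$. An entry of $U_\star F^\top$ or $GV_\star^\top$ moves by more than $s$ with probability at most $2e^{-\ell/2}$. The relative entropy with respect to the centered Gaussian law is at most $\nu\ell/s^2$.

For $N$, take factorizations
$$N_{ij}=\langle a_i,b_j\rangle=\langle a_i',b_j'\rangle,\qquad\|b_j\|_2^2,\|a_i'\|_2^2\le\nu,\qquad\sum_i\|a_i\|_2^2,\ \sum_j\|b_j'\|_2^2\le4.\tag{11}$$
Record the integers $k_i=\lfloor\nu\|a_i\|_2^2/s^2\rfloor$ and $l_j=\lfloor\nu\|b_j'\|_2^2/s^2\rfloor$. Their total is at most $m=8\nu/s^2$. If $k_il_j=0$, set $\widehat N_{ij}=0$, which has error less than $s$.

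For lines with a positive recorded integer, the vectors $\hat a_i=\sqrt\nu\,a_i/(s\sqrt{2k_i})$ and $\hat b_j=b_j/\sqrt\nu$ have norm at most one. Take their inner products with a common sequence of independent standard Gaussian vectors. Round each result to an adjacent integer, independently and without bias. Record the first $\ell k_i$ integers for row $i$ and the first $\ell l_j$ for column $j$.

If $1\le k_i\le l_j$, let $\widehat N_{ij}$ be $s\sqrt{2k_i}$ times the average of the first $\ell k_i$ products of these integers. The products are independent, have mean $\langle\hat a_i,\hat b_j\rangle$, and have bounded subexponential norm. Bernstein's inequality gives $|\widehat N_{ij}-N_{ij}|\le s$ except with probability $2e^{-c\ell}$. Entries with $k_i>l_j\ge1$ are treated symmetrically, using a second set of records for the second factorization. This proves (10).

At most $2\ell m$ rounded integers are recorded, each with expected magnitude at most one. Under the prior, the vector $(k_i,l_j)$ is uniform among nonnegative integer vectors of sum at most $m$, and each further integer $z$ has mass $2^{-|z|}/3$. The relative entropy is at most the expected negative logarithm of the prior mass, which is at most
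$$m\log\big(e(1+2n/m)\big)+2\ell m\log6=O(\ell m).$$
Here we used $n/m=O((np)^4)$. This gives the claimed $K_t$.

Enlarging $C_\epsilon$ ensures $K_t\ge3\log n$. Indeed, if $np\ge n^{1/8}$ use $t\le4\sqrt\nu$, and otherwise use $t\le17(np)^2/n$.

**Concentration.** For a fixed set $\Lambda$ of entries,
$$\mathbb E_\Omega\exp\big(\pm\epsilon(|\Omega\cap\Lambda|-p|\Lambda|)-\epsilon^2p|\Lambda|\big)\le1 .$$
Take $\Lambda=\{(i,j):|\widehat D_{ij}|>(1+\epsilon/2)t\}$, integrate over the prior, and apply Markov's inequality. Then use the variational inequality $\mathbb E_{\pi'}\phi\le\mathrm{KL}(\pi'\|\pi)+\log\mathbb E_\pi e^\phi$. With probability at least $1-2e^{-K_t}$, simultaneously for all $D$,
$$\Big|\mathbb E_{\rm code}\big[p^{-1}|\Omega\cap\Lambda|-|\Lambda|\big]\Big|\le\epsilon\,\mathbb E_{\rm code}|\Lambda|+\frac{2K_t}{\epsilon p}.\tag{12}$$

**Summing the levels.** Let $\Lambda_k$ be the set at level $t_k$, and put
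$$f_{ij}=\sum_k(t_{k+1}^2-t_k^2)\Pr[(i,j)\in\Lambda_k].$$
By (10), each probability lies between $\mathbf 1[|D_{ij}|>t_{k+1}]-(np)^{-5}$ and $\mathbf 1[|D_{ij}|>t_k]+(np)^{-5}$. Therefore
$$|f_{ij}-D_{ij}^2|\le3\epsilon D_{ij}^2+2\epsilon^2/n^2 .$$
Summing (12) over the levels gives
$$\Big|p^{-1}\sum_\Omega f_{ij}-\sum_{i,j}f_{ij}\Big|\le\epsilon\sum_{i,j}f_{ij}+O_\epsilon(\ell^2/\lambda).$$
Finally, $|\Omega|\le2pn^2$ except with probability $e^{-n/3}$. Hence $|q(D)|\le O(\epsilon)+O_\epsilon(\ell^2/\lambda)\le\gamma$. ∎

*Proof of Lemma 7.* Each $\Gamma$ is a sum of independent positive semidefinite matrices of norm at most $1/\lambda$, and has mean $I$. The matrix Chernoff inequality [22, Theorem 1.1] states that
$$\Pr[\lambda_{\min}(\Gamma)\le x]\le re^{-\lambda h(x)}\ \ (0\le x\le1),\qquad\Pr[\lambda_{\max}(\Gamma)\ge x]\le re^{-\lambda h(x)}\ \ (x\ge1).\tag{13}$$

**Proof of (G1).** We have $\lambda\ge\log n$ and $\lambda h(\beta)\ge(1+\delta/2)\log n$. For large $C$, also $\log r\le\delta\lambda h(\beta)/8$. Since $h(4)>2.5$, a union bound shows that (G1) fails with probability at most $2n^{-\delta/4}+2n^{-1/2}$.

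**Proof of (G2).** Put $a=\gamma^2/24$. Forcing one entry to be observed moves $\Gamma$ by at most $1/\lambda\le\gamma/2$. So, with or without such conditioning, a line is irregular with probability at most
$$2re^{-2a\lambda}\le e^{-a\lambda}/(np)\le n^{-a}/(np).$$
Markov's inequality gives the first part of (G2), and a union bound gives the last claim of the lemma.

For a fixed row $i$, the events "$(i,j)\in\Omega$ and column $j$ is irregular" are independent over $j$. At least $k$ of them occur with probability at most $n^{-ak}$. Take $k=\lceil2/a\rceil\le\gamma\lambda$ and a union bound. Columns are symmetric.

**Proof of (G3).** View $\Omega$ as a bipartite graph on the $2n$ lines, and put $s_0=n/(np)^3$. Every set of $s\le s_0$ vertices spans at most $2s$ edges, except with probability
$$\sum_{8\le s\le s_0}\binom{2n}s\binom{\lfloor s^2/4\rfloor}{2s}p^{2s}\le\sum_{8\le s\le s_0}(s/n)^{s/3}=O(n^{-2}).$$
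Assume this event, (G1), and the conclusion of Lemma 8 with $\gamma/4$.

Let $\|D\|_\diamond\le1$. Put $F=D^\top U_\star$, $G=DV_\star$ and
$$N=D-P_\star D-DQ_\star=(I-P_\star)D(I-Q_\star)-P_\star DQ_\star .$$
The first expression gives $\|N\|_{\rm row},\|N\|_{\rm col}\le2$, and the second gives $\|N\|_F\le1$. Using (11), give row $i$ the weight $\omega_i=\|G_{i,:}\|_2+\|a_i\|_2$ and column $j$ the weight $\omega_j'=\|F_{j,:}\|_2+\|b_j'\|_2$. The squared weights sum to at most $18$.

Let $W_0$ consist of the lines with squared weight above $72/s_0$, so $|W_0|<s_0/4$. Repeatedly add any vertex with at least three neighbors in the current set. After $k$ additions the set spans at least $3k$ edges. By the edge bound, the process stops at a set $W$ with $|W|\le3|W_0|$.

Let $I,J$ be the rows and columns in $W$. With subscripts denoting restriction padded by zeros, put
$$D_1=U_\star F_J^\top,\qquad D_2=G_IV_\star^\top,\qquad D_0=U_\star F_{J^c}^\top+G_{I^c}V_\star^\top+N_{I^c\times J^c}.$$
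The entries of $D_0$ and of its first two summands are at most $2\sqrt{72\nu/s_0}\le17(np)^2/n$. So Lemma 8 applies to these three matrices.

Compare $|D_{ij}|$ with $(\sum_{b=0}^2(D_b)_{ij}^2)^{1/2}$. They agree on $I^c\times J^c$. They differ by at most $2\sqrt\nu\,\omega_i$ if $j\in J$, and by at most $2\sqrt\nu\,\omega_j'$ if $i\in I$.

Charge each edge meeting $W$ to one of its endpoints, chosen so that the other endpoint lies in $W$. This can be done with at most four charges per vertex. Indeed, a vertex outside $W$ has at most two neighbors in $W$, and inside $W$ we can repeatedly remove a vertex of degree at most four. Thus
$$\Big|\,\|D\|_\Omega-\Big(\sum_b\|D_b\|_\Omega^2\Big)^{1/2}\Big|=O(\lambda^{-1/2}).$$
The same holds for the Frobenius norm, with at most $|W|$ charges per vertex, because $\nu s_0\le1/\lambda$. All these norms are $O(1)$ by (G1) and Lemma 8. Hence $q(D)=\sum_bq(D_b)+O(\lambda^{-1/2})$.

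Since $q(P_\star D)=q(D_1)+q(U_\star F_{J^c}^\top)$, and likewise for $DQ_\star$, we obtain
$$|q(D)-q(P_\star D)-q(DQ_\star)|\le\tfrac34\gamma+O(\lambda^{-1/2})\le\gamma .$$
Polarization bounds the corresponding bilinear form by $2\gamma\|D\|_\diamond\|M\|_\diamond$. The remaining terms $q(P_\star D,P_\star M)+q(DQ_\star,MQ_\star)$ are a sum over lines of forms with matrices $I-\Gamma$. They are bounded by $2\gamma\|D\|_F\|M\|_F+3\iota(D)\iota(M)$. ∎

### C. Proof of local linear convergence

Write $E=X_\star-X_k$, $x=\|E\|_F$ and $y=\iota(E)$, and mark the next iterate by $+$. Assume $x\le\epsilon\sqrt\nu\,\sigma_r$, where $\epsilon\le0.03$ is small in terms of $\delta$. Then $X_k$ has rank $r$. Let $\mathcal P$ be the orthogonal projector onto tangent matrices, and let $\mathcal R=p^{-1}\Pi_\Omega$. Constants in $O(\cdot)$ are absolute in this subsection.

**Linearization.** From $(I-P_k)X_\star=(I-P_k)E$ we get $\|P_k-P_\star\|_2\le\epsilon\sqrt\nu$, and similarly for $Q_k$. Put $E'=\mathcal PE$. Then
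$$E-E'=(I-P_\star)P_kE(I-Q_\star),$$
so $\|E-E'\|_F\le\epsilon\sqrt\nu\,x$. Since $p\ge\nu$, also $\|E-E'\|_\Omega\le\epsilon x$.

By (G1), tangent matrices satisfy $\|M\|_\Omega\le4\|M\|_F$, so $\|E\|_\Omega\le5x$. Lemma 6 shows that $Z^{\rm row}$ and $Z^{\rm col}$ have Frobenius norm $O(x/\sqrt p)$. They are supported in $\Omega$, so (G1) gives $\|Z^{\rm row}Q_\star\|_F+\|P_\star Z^{\rm col}\|_F=O(x)$.

Multiply the two updates in (3). The term of order $\eta^2$ has norm at most $\|Z^{\rm row}Q_k\|_F\|P_kZ^{\rm col}\|_F/\sigma_r(X_k)=O(\epsilon x)$. Replacing $P_k,Q_k$ by $P_\star,Q_\star$ in the linear term costs $O(\epsilon x)$. Thus
$$E_+=E-\eta\Delta+O(\eta\epsilon x),\qquad\Delta=(I-\tfrac12P_\star)Z^{\rm row}Q_\star+P_\star Z^{\rm col}(I-\tfrac12Q_\star).\tag{14}$$

**Bound of $x_+$.** Write $Z^{\rm row}=\mathcal RE-H^{\rm row}$ with $H^{\rm row}=p^{-1}(S^{\rm row}-S_\star)$, and likewise for columns. Incoherence and Lemma 6 give
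$$\|H^{\rm row}_{i,:}V_\star\|_2\le\sqrt\nu\,\|H^{\rm row}_{i,:}\|_1\le\sqrt{2\rho}\,\|E_{i,:}\|_\Omega .\tag{15}$$
We have $\Delta=\mathcal P\mathcal RE-H$, where
$$H=(I-P_\star)H^{\rm row}Q_\star+P_\star H^{\rm col}(I-Q_\star)+\tfrac12P_\star(H^{\rm row}+H^{\rm col})Q_\star .$$
The three summands are orthogonal. Hence
$$\|H\|_F^2\le\|H^{\rm row}Q_\star\|_F^2+\|P_\star H^{\rm col}\|_F^2\le4\rho\|E\|_\Omega^2 .$$
By (G3), $\|E'-\mathcal P\mathcal RE'\|_F\le4\gamma x+5y$. It follows that
$$\|E-\mathcal P\mathcal RE\|_F\le O(\gamma+\epsilon)x+5y,\qquad\|E\|_\Omega\le(1+O(\gamma+\epsilon))x+3y .$$
Now write $E-\eta\Delta=(1-\eta)E+\eta(E-\mathcal P\mathcal RE+H)$. Since $1-2\sqrt\rho\ge2\delta$, for small $\gamma,\epsilon$ and all $\eta\le1$ we get
$$x_+\le\big(1-0.9(1-2\sqrt\rho)\eta\big)x+9\eta y.\tag{16}$$
If no line is irregular, then $y=0$, and induction proves the rate (8).

**Bound of $y_+$.** Let $N=E(I-Q_\star)$. Since $N=P_kN$ and the rows of $P_k$ have norm at most $2\sqrt\nu$, we have $N_{ij}^2\le4\nu\|N_{:,j}\|_2^2$. By (G2),
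$$\sum_{i\text{ irregular}}\|N_{i,:}\|_\Omega^2\le4\gamma x^2 .$$
Fix an irregular row $i$ and put $g=E_{i,:}V_\star$, so $E_{i,:}=gV_\star^\top+N_{i,:}$. By (G1) and (15),
$$Z^{\rm row}_{i,:}V_\star=g\Gamma_i-\xi+\xi',\qquad\|\xi\|_2\le\sqrt{2\rho}\,\|g\Gamma_i^{1/2}\|_2,\qquad\|\xi'\|_2\le3\|N_{i,:}\|_\Omega .$$
Put $\theta=1-\sqrt{2\rho/\beta}\ge\delta_1/(2\beta)$. For $\eta\le\delta_1/18$, (G1) gives
$$\|g-\eta(g\Gamma_i-\xi)\|_2^2\le\|g\|_2^2-(2\theta\eta-9\eta^2)\|g\Gamma_i^{1/2}\|_2^2\le(1-\delta_1\eta/2)\|g\|_2^2 .$$
Moreover, $\Delta V_\star-Z^{\rm row}V_\star=\frac12P_\star(Z^{\rm col}-Z^{\rm row})V_\star$ has norm $O(x)$. By incoherence and (G2), its restriction to the irregular rows has norm $O(\sqrt\gamma\,x)$. Columns are symmetric, so (14) yields
$$y_+\le(1-\delta_1\eta/4)\,y+O\big(\eta(\sqrt\gamma+\epsilon)\big)x.\tag{17}$$

**Induction.** Let $\Phi=x+72y/\delta_1$, so $x\le\Phi\le(1+102/\delta_1)x$. For small $\gamma$ and $\epsilon$, (16) and (17) give $\Phi_+\le(1-c\eta)\Phi$ with $c=\min(\delta,\delta_1/18)$. Take $\varepsilon_0=\epsilon/(1+102/\delta_1)$. Then the assumption on $x$ persists at every iteration, and Theorem 4 follows. ∎

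### D. Proof of guaranteed initialization

Fix a pseudo-expectation $\widetilde{\mathbb E}$. Put $D=X-X_\star$, $\overline D=\widetilde{\mathbb E}D$ and $e^2=\widetilde{\mathbb E}\|D\|_F^2$. Let $m_{ij}=w_{ij}+\mathbf 1[(S_\star)_{ij}\ne0]$. The constraints bound each line sum of $m$ by $2d$.

We use one basic inequality. Let $\Pi\in\{P,Q,P_\star,Q_\star\}$, and let $f$ be a vector of affine polynomials such that the entries of $\Pi f-f$ are linear combinations of the equations in (4). For $\omega\in\{1,w_{ij}\}$,
$$\widetilde{\mathbb E}[\omega f_k^2]\le\nu\,\widetilde{\mathbb E}[\omega\|f\|_2^2].\tag{18}$$
Indeed, the equations let us replace $\omega$ by $\omega^2$, $f_k$ by $\langle\Pi_{:,k},f\rangle$, and $\|\Pi_{:,k}\|_2^2$ by $\Pi_{kk}$. Lagrange's identity and $\Pi_{kk}\le\nu$ then prove (18) in degree six.

**Observed error.** Write $D=F-G$ with $F=X-PX_\star$ and $G=(I-P)X_\star$. Modulo the equations, $PF=F$, $G=GQ_\star$ and $\langle F,G\rangle=0$. Thus $e^2=\widetilde{\mathbb E}\|F\|_F^2+\widetilde{\mathbb E}\|G\|_F^2$.

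At an uncorrupted observed entry, $(1-w_{ij})D_{ij}=0$ is one of the equations. Therefore every observed entry satisfies
$$\widetilde{\mathbb E}D_{ij}^2\le\widetilde{\mathbb E}[m_{ij}D_{ij}^2]\le2\nu\,\widetilde{\mathbb E}\big[m_{ij}(\|F_{:,j}\|_2^2+\|G_{i,:}\|_2^2)\big].$$
Summing gives $\widetilde{\mathbb E}\|D\|_\Omega^2\le(4\nu d/p)e^2\le4\rho e^2$. Hence
$$(1-4\rho)\,e^2\le\widetilde{\mathbb E}\,q(D).\tag{19}$$

**Bound of $\|\overline D\|_\diamond$.** Let $H=(I-P_\star)D=(I-P_\star)X$, so $H=HQ$ modulo the equations. The form $\widetilde{\mathbb E}\langle\cdot,\cdot\rangle$ is positive semidefinite on vectors of affine polynomials. Therefore $\widetilde{\mathbb E}H_{ij}=\widetilde{\mathbb E}\langle H_{i,:},Q_{j,:}\rangle$ is a Euclidean factorization. Its factors satisfy $\sum_i\widetilde{\mathbb E}\|H_{i,:}\|_2^2\le e^2$ and $\widetilde{\mathbb E}\|Q_{j,:}\|_2^2\le\nu$. With the transposed argument and $\|\overline D\|_F\le e$, this gives
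$$\|\overline D\|_\diamond\le e.\tag{20}$$

**Bound of $\iota(\overline D)$.** For a column $j$, put $f=P_\star D_{:,j}$, so $D_{ij}=f_i+H_{ij}$. At an uncorrupted observed entry, $(1-w_{ij})(f_i^2-H_{ij}^2)$ is a multiple of an equation. So every observed entry satisfies
$$\widetilde{\mathbb E}f_i^2\le\widetilde{\mathbb E}[m_{ij}f_i^2]+\widetilde{\mathbb E}H_{ij}^2 .$$
Sum over the column and use (G1) and (18):
$$\beta\,\widetilde{\mathbb E}\|f\|_2^2\le2\rho\,\widetilde{\mathbb E}\|f\|_2^2+\lambda^{-1}\sum_{i:(i,j)\in\Omega}\widetilde{\mathbb E}\|H_{i,:}\|_2^2 .$$
Now sum over irregular columns using (G2), and repeat for rows. This yields
$$\iota(\overline D)^2\le\widetilde{\mathbb E}\,\iota(D)^2\le2\gamma e^2/\delta_1.\tag{21}$$

**Contraction.** Let $D_t=M_t-X_\star$, let $e_t$ be the value of $e$ for $\widetilde{\mathbb E}_t$, and set $e_0=\|X_\star\|_F$. Bounds (20) and (21) also hold for $D_0=-X_\star$ and $e_0$, by incoherence and (G2).

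Evaluation at the ground truth is feasible in (5), so $\widetilde{\mathbb E}_{t+1}q(D-D_t)\le q(D_t)$. Expanding gives $\widetilde{\mathbb E}_{t+1}q(D)\le2q(D_{t+1},D_t)$. By (19)–(21) and (G3),
$$4\delta\,e_{t+1}^2\le(8\gamma+12\gamma/\delta_1)\,e_{t+1}e_t .$$
For small $\gamma$, this gives $e_{t+1}\le e_t/2$ and proves Theorem 5. ∎

**Remark (Finite precision).** The ellipsoid method solves (5) to tolerance $\xi$ in time polynomial in the input length and $\log(1/\xi)$. The inequalities for $\widetilde{\mathbb E}$ above come from identities whose coefficients are polynomially bounded in $n$ and $B$, so they hold up to $\mathrm{poly}(n,B)\xi$. The Gram matrix behind (20) becomes positive semidefinite after adding such a multiple of the identity. Hence polynomially many bits of precision suffice to reach the neighborhood in Theorem 4.

*Proof of Proposition 3.* We use row and column sketching, as in [23]. Form $I,J\subseteq[n]$ by keeping each index independently with probability $\theta=C_\delta\nu\log n$. If $\theta\ge1$, use the whole matrix instead.

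By (13) and the scalar Chernoff bound, the following hold with probability $1-O(n^{-2})$:

- $|I|,|J|\le2\theta n$.
- $W=(X_\star)_{I,J}$ has rank $r$ and $\sigma_r(W)\ge\theta\sigma_r/2$. The rows of its singular-vector matrices have squared norms at most $\nu'=(1+\delta)\nu/\theta$.
- Each row of $S_\star$ has at most $d'=\lfloor(1+\delta)(\frac14-\delta)\theta/\nu\rfloor$ nonzero entries in $J$, and each column has at most $d'$ in $I$.

Here $\nu'd'\le\frac14-\frac\delta2$. The proof of (19) does not use squareness, and $q=0$. So the SDP for $Y_{I,J}$ with parameters $\nu',d'$ returns $W$.

Let $Q'$ project onto the row space of $W$. For each row $y=x+s$ of $Y_{:,J}$, where $x$ is the true row, iterate
$$x^{(t+1)}=Q'\big(y-\mathcal T_{d'}(y-x^{(t)})\big),\qquad x^{(0)}=0 .$$
Since $Q'x=x$, Lemma 6 shows that the error contracts by $\sqrt{2\nu'd'}\le2^{-1/2}$. Treat the columns of $Y_{I,:}$ in the same way. One sweep costs $O(\theta n^2(r+\log n))$ flops.

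After $O_\delta(\log(n\kappa))$ sweeps, insert the estimates into $X_\star=(X_\star)_{:,J}W^\dagger(X_\star)_{I,:}$. Since $\|W^\dagger\|_2\le2n/\sigma_r$, the resulting factored matrix satisfies the hypothesis of Theorem 4. ∎

### E. Proof of optimality

Put $m=n/(\mu r)$. Start with $r$ diagonal all-ones blocks of order $m$, padded by zeros. Obtain $X_\star$ by multiplying the rows and columns by independent uniform signs. It is $\mu$-incoherent, with $\kappa=1$ and $\sigma_r=m$.

The observed entries of the first block form a random bipartite graph with mean degree $\lambda$. Call a nonempty proper vertex set $A$ a *light cut* if every vertex has at most $2d$ edges crossing between $A$ and its complement.

Suppose a light cut exists, and choose one as a function of $\Omega$. Flipping the signs in $A$ groups the possible ground truths into equally likely pairs $\{X,X'\}$. The two members differ in at least $m$ entries, so
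$$\|X-X'\|_F\ge2\sqrt m=2\sqrt\nu\,\sigma_r .$$
By Kőnig's edge-coloring theorem, the crossing edges split into two graphs of maximum degree at most $d$. For each pair, let $Y$ agree with $X$ on the first graph, with $X'$ on the second, and with both at all other observed entries. This observation is admissible for both matrices. Every estimator then has the asserted error with conditional probability at least $\frac12$. It remains to find a light cut with probability $1-o(1)$.

**Case 1.** Let $A_0$ consist of a fixed half of the rows and a fixed half of the columns. Every crossing degree is $m/2\le2d$.

**Case 2.** Here $\lambda=O(\log n)$ and $m=n^{1-o(1)}$. By Stirling's formula, a row has degree at most $2d$ with probability at least
$$(1-o(1))\,e^{-\lambda}\frac{\lambda^{2d}}{(2d)!}\ge e^{-\lambda h(2\rho)-o(\log n)}\ge n^{-1+\delta-o(1)}.$$
The $m$ row degrees are independent, so such a row exists with probability $1-o(1)$. It is a light cut by itself.

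**Case 3.** If $\lambda\le\frac12\log n$, Case 2 with $\alpha=0$ gives an isolated row. Otherwise $2d\ge(\frac12+\delta)\lambda$ for large $n$.

Call a vertex *heavy* if it has more than $(1+\delta)\lambda/2$ neighbors in $A_0$, or more than that many outside $A_0$. If $\lambda\ge C_\delta\log n$, then with probability $1-o(1)$ no vertex is heavy, and $A_0$ is a light cut.

Suppose finally that $\frac12\log n\le\lambda\le C_\delta\log n$. A vertex is heavy with probability at most $n^{-a}$ for some $a=a(\delta)>0$, even when one of its edges is prescribed. Obtain $A$ from $A_0$ by removing all heavy vertices and their neighbors. The expected number removed is $o(m)$, so $A$ is nonempty with probability $1-o(1)$.

A vertex outside $A$ has at most $(1+\delta)\lambda/2$ neighbors in $A$, and none if it is heavy. A vertex $v\in A$ has at most $(1+\delta)\lambda/2$ neighbors outside $A_0$. Each of its other neighbors outside $A$ is adjacent to a heavy vertex.

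With probability $1-O(\lambda^6/m)$, no two vertices have three common neighbors. On that event, $2k$ such additional neighbors of $v$ yield $k$ paths of length two from $v$, with distinct midpoints and distinct heavy endpoints. These endpoints lie on the same side of the bipartition, so their heaviness events are independent given the paths. The expected number of such configurations is at most $2m\lambda^{2k}n^{-ak}$, which is $o(1)$ for $k=\lceil2/a\rceil$. Since $2k\le\delta\lambda/2$ for large $n$, $A$ is a light cut. ∎

## V. Conclusion

With data-driven thresholds and a semidefinite initialization, an LRMC-type iteration recovers incoherent matrices up to the outlier fraction $1/(4\mu r)$, at any condition number. For $\log(\mu r)=o(\sqrt{\log n})$, it does so at the exact sampling threshold $\mu r\log n/(n\,h(2\alpha\mu r))$. Two questions remain open: whether the term $\log^2(2\mu r)$ can be removed, and whether the initialization can run in nearly linear time at the smallest sampling rates.
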